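# PIECEWISE STATIONARY EQUIPMENT REPLACEMENT UNDER CLOSED-FORM TECHNOLOGICAL CHANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study deterministic, discrete-time replacement problems with finitely many states whose costs are forecast by formulas, such as geometric, logistic or learning curves. We prove that an optimal plan is piecewise stationary. Time splits into eras, and in each era the plan repeats one replacement cycle except for boundedly many periods at the ends. The number of eras has a bound independent of all numerical data. With $S$ states and $K$ geometric rates of change, the discounted infinite horizon problem can be solved exactly with $(KS)^{O(\log S)}$ times polynomially many arithmetic operations. Earlier exact methods need exponentially many in the worst case. The order of the exponent is best possible for listing an optimal plan. For a single asset with two rates, polynomially many operations suffice.

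## 1. Introduction

Classical replacement analysis assumes that future assets will be copies of present ones. An optimal plan then repeats the challenger and service life of least equivalent annual cost. Under technological change this argument fails, and one faces an infinite sequence of different decisions. It is natural to ask what form the optimal sequence takes and whether it can still be found exactly.

Sethi and Chand [1979] and Bean, Lohmann and Smith [1985] solve longer and longer finite problems until the first decision is settled. Bean, Lohmann and Smith [1994] point out that in general such a search has no a priori limit and need not stop. They bound the error from truncation instead, using equivalent annual values. In their application, as in the model of Oakford, Lohmann and Salazar [1984], the forecast is a short formula: each category of cost changes at its own geometric rate.

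In this paper we show that forecasts given by formulas restore the classical answer piece by piece. All results concern deterministic problems in discrete time with $S$ states.

1. Suppose that the ranking of any two plans of at most $S^2$ periods, with the same length and end states, reverses boundedly often as their starting date advances. Every closed-form forecast, as defined in Section 2, has this property. Then time splits into boundedly many eras. In each, the lexicographically first optimal plan repeats one simple cycle in all but $3S^2$ periods (Theorem 1). No convexity or monotonicity is assumed, and cash flows may have either sign.
2. For closed-form forecasts, solution horizons exist along each residue class of horizons modulo a fixed period. Neither discounting nor a unique optimum is needed (Theorem 2).
3. For discounted geometric forecasts with rational data, an exactly optimal plan can be found with quasi-polynomially many arithmetic operations (Theorem 3). Already with two rates, the plan can contain $S^{\Omega(\log S)}$ different cycles (Theorem 4).
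4. For a single asset under a geometric forecast, an equivalent annual cost rule describes an optimal plan up to boundedly many exceptions. With two rates this gives an exact algorithm using polynomially many operations (Theorem 5).

Periodicity of long optimal plans is well known for stationary costs (Gilmore and Gomory [1966], Shapiro and Wagner [1967]). A single rate of change merely alters the discount factor (Cheevaprawatdomrong and Smith [2003]). With two rates, optimal lives need not be constant (Regnier, Sharp and Tovey [2004]). Yatsenko and Hritonenko [2015] give a corrected economic life rule that is exact in special cases.

A geometric forecast is also a weighted discounted criterion in the sense of Feinberg and Shwartz [1994], who prove that some optimal policy is stationary after a finite date. That date can be exponential in the length of the data, and their algorithm steps through every period before it. Chatterjee, Forejt and Wojtczak [2013] obtain pseudo-polynomial time. Bahmani et al. [2026] obtain polynomial time when the rates are well separated. These three papers allow random transitions, which we do not. To our knowledge, no earlier result bounds the number of regimes before stationarity independently of the data, or solves the general deterministic problem with fewer than exponentially many operations.

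Our main step shows that optimal plans are periodic wherever the solutions of short problems do not change. It uses the counting argument of Morse and Hedlund [1938]. We then count the changes by the halving method of Gusfield [1980] for parametric shortest paths.

Section 2 gives the model. Section 3 proves the structure and horizon theorems, and Section 4 treats computation. Section 5 specializes to a single asset, Section 6 solves a vehicle example, and Section 7 summarizes.

## 2. Problem Statement

A system has $S\ge2$ states and $M$ numbered decisions. Each decision is an arc that leads from one state to another in one period. Loops and multiple arcs are allowed, and every state has an outgoing arc. Decision $e$ taken at date $t=0,1,2,\dots$ has present cost $c_e(t)$, with revenues counted as negative costs. Put $L=S^2$.

A *plan* is a walk in this network. A plan $P=e_0\cdots e_{\ell-1}$ of length $|P|=\ell$, started at date $t$, costs
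$$C_P(t)=\sum_{i=0}^{\ell-1}c_{e_i}(t+i).$$
A *simple cycle* is a closed plan whose decisions leave distinct states. The *$T$ horizon problem* asks for a cheapest plan of length $T$ from a given state at date 0. The *infinite horizon problem* is defined in the same way when costs are *summable*, that is, when $\sum_t\max_e|c_e(t)|<\infty$.

The *single asset problem* is that of Bean, Lohmann and Smith [1994]. A *scenario* $a$ is a challenger together with a service life $n_a\le\bar n$, and there are $N$ scenarios. States $0,\dots,\bar n-1$ count the periods until the next replacement. Scenario $a$ is an arc from $0$ to $n_a-1$ that carries the whole present cost of the asset. A free arc leads from each $i>0$ to $i-1$. An extra initial state offers the scenarios and also the options of keeping the defender for up to $\bar n$ periods. Thus $S=\bar n+1$, and the simple cycles correspond to the scenarios. Larger networks describe changeover costs, interacting components and fleets.

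**Definition:** A forecast is *geometric with $K$ rates* if
$$c_e(t)=\sum_{k=1}^K c_{ek}\beta_k^{\,t}$$
for distinct $\beta_k\in(0,1)$. Here $\beta_k$ is the discount factor times the growth factor of cost category $k$.

**Definition:** A forecast has *closed form* if $c_e(t)=\phi_e(t,\theta)$, where $\theta$ is a vector of real parameters. Each $\phi_e$ must be a finite expression built from arithmetic operations, $\exp$, $\log$ and case distinctions by inequalities.

This covers linear, geometric, logistic, Gompertz and power law trends. It allows a fixed number of breakthroughs at arbitrary dates, and exponential, hyperbolic or no discounting. It excludes oscillating terms, although a season of fixed length can be made part of the state.

Call two finite plans *parallel* if they have the same length, first state and last state. For distinct parallel plans, write $P\prec_tQ$ if $C_P(t)<C_Q(t)$, or if the costs are equal and $P$ is lexicographically earlier. Let $\pi_t(u,v,\ell)$ be the $\prec_t$-first plan of length $\ell$ from $u$ to $v$, when such plans exist.

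For a plan $x=e_0e_1\cdots$ started at date 0, let $u_t$ be its state at date $t$, and write $x[t,t')=e_t\cdots e_{t'-1}$.

**Definition:** A finite or infinite plan $x$ is *canonical* if $x[t,t+\ell)=\pi_t(u_t,u_{t+\ell},\ell)$ for each of its finite segments.

These are the efficient solutions of Schochetman and Smith [2007], with lexicographic tie-breaking as in Ryan, Bean and Smith [1992].

**Lemma 1:** Every $T$ horizon problem, and every infinite horizon problem with summable costs, has a lexicographically first optimal plan. This plan is canonical.

**Proof:** In the infinite case, cost is continuous on the compact space of plans. The optimal plans therefore form a nonempty compact set, and choosing the least possible decision at each date in turn gives its first member. In either case, suppose a segment differs from the corresponding $\pi_t$. Substituting $\pi_t$ gives a cheaper plan, or an equally cheap plan that is lexicographically earlier. Both are impossible. ∎

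## 3. Eras of Stationary Replacement

The structure theorem uses only the following ordinal property of the forecast.

**Assumption 1:** There is an integer $\kappa\ge1$ such that, for any two parallel plans of length at most $L$, their order under $\prec_t$ reverses at most $\kappa$ times as $t$ runs through $0,1,2,\dots$.

Some such condition is needed. Two challengers of life one can both improve in every period while overtaking each other in an arbitrary pattern.

To verify the assumption we use two published facts.

(F1) A nonzero function $\sum_{k=1}^K a_k\beta_k^{\,t}$, with distinct $\beta_k>0$, has at most $K-1$ real zeros. This follows from Rolle's theorem by induction.

(F2) If $A\subseteq\mathbb R\times\mathbb R^j$ is definable in the ordered field of reals with $\exp$, then each section $\{t:(t,\theta)\in A\}$ is a finite union of points and intervals. Their number is bounded independently of $\theta$ (Wilkie [1996]; van den Dries [1998], Chapter 3).

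By (F2), a closed-form function defined at all large integers is eventually positive, eventually zero or eventually negative.

**Lemma 2:** For a geometric forecast, the order of two parallel plans reverses at most $K-1$ times. For a closed-form forecast, Assumption 1 holds with a $\kappa$ that depends on the network and the expressions $\phi_e$, but not on $\theta$.

**Proof:** Let $P$ be lexicographically earlier than $Q$, and put $g=C_P-C_Q$. Then $P\prec_tQ$ exactly when $g(t)\le0$.

In the geometric case, suppose the truth of this inequality alternates along $K+1$ dates. For small $\eta>0$, the function $g(t)-\eta\beta_1^{\,t}$ alternates strictly in sign along them. This contradicts (F1).

In the closed-form case, apply (F2) to the set where $g$ is defined and nonpositive. Each component of a section accounts for at most two reversals, and there are finitely many pairs $P,Q$. ∎

**Definition:** The *table* at date $t$ is the list of all plans $\pi_t(u,v,\ell)$ with $\ell\le L$. An *era* is a maximal interval of dates on which the table is constant.

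Eras do not depend on the initial state or the horizon. Although there can be exponentially many short plans, there are far fewer eras.

**Lemma 3:** Under Assumption 1, the number of eras is at most
$$E=\kappa M^2(\kappa S^6)^{\lceil 2\log_2S\rceil}.$$

**Proof:** Let $E_j$ be the number of maximal intervals on which all entries of length at most $\min(2^j,L)$ are constant. An entry of length one changes only when two parallel decisions reverse their order. Hence $E_0\le1+\kappa\binom M2\le\kappa M^2$.

Let $h=2^j<L$ and $h<\ell\le\min(2h,L)$. By the substitution argument of Lemma 1, $\pi_t(u,v,\ell)$ is the $\prec_t$-first of the at most $S$ concatenations
$$\pi_t(u,w,h)\ \pi_{t+h}(w,v,\ell-h),\tag{1}$$
where $w$ ranges over the states.

Cut the dates into at most $2E_j$ intervals on which the entries of length at most $h$ are constant both at $t$ and at $t+h$. On each interval the candidates (1) are fixed plans, so the first of them changes at most $\kappa\binom S2$ times. There are at most $S^4$ triples $(u,v,\ell)$. Therefore
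$$E_{j+1}\le2E_j\Big(1+\kappa S^4\tbinom S2\Big)\le\kappa S^6E_j .$$
After $\lceil\log_2L\rceil$ steps the whole table is covered. ∎

Costs keep changing within an era, and the table describes only short plans. Nevertheless, a constant table forces long plans to be periodic, because it leaves them very few possible segments.

**Lemma 4:** Let $x$ be canonical. Let $[\alpha,\omega)$ be an interval of dates that is covered by $x$ and contained in one era, with $\alpha+3L\le\omega\le\infty$. Then during $[\alpha+L,\omega-L)$ the plan $x$ goes around a single simple cycle.

**Proof:** Let $D$ be the set of dates $t$ with $\alpha\le t\le\omega-L$. For $t\in D$ and $\ell\le L$,
$$x[t,t+\ell)=\pi_\alpha(u_t,u_{t+\ell},\ell).\tag{2}$$
Let $\sigma(\ell)$ be the number of distinct words $x[t,t+\ell)$ with $t\in D$, so that $\sigma(0)=1$. Deleting the last letter maps the words of length $\ell+1$ onto those of length $\ell$. Hence $\sigma$ is nondecreasing. By (2), $\sigma(L)\le S^2=L$. Thus $\sigma(\ell)=\sigma(\ell+1)$ for some $\ell<L$, and for this $\ell$ the deletion map is a bijection.

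Consequently, if the words of length $\ell$ at two dates $t,t'\in D$ agree, so do the words of length $\ell+1$. Then $e_t=e_{t'}$, and the words of length $\ell$ at $t+1$ and $t'+1$ agree.

Among the $L+1$ dates $\alpha,\dots,\alpha+L$, two begin the same word of length $\ell$. Call them $t_0$ and $t_0+q$, with $q>0$. By induction, $e_t=e_{t+q}$ whenever $t\ge t_0$ and $t+q\in D$. So from date $t_0$ through date $\omega-L$, the plan repeats the closed plan $x[t_0,t_0+q)$.

Write this closed plan as a power of a word $Z$ that is not itself a proper power. Then $Z$ is closed, and it remains to show that it is simple. Since $t_0+2|Z|\le\alpha+2L\le\omega-L$, the word $ZZ$ occurs in $x$ at date $t_0$.

Suppose $Z$ leaves the same state at positions $i$ and $i'$, where $0\le i<i'<|Z|$. The segments of length $|Z|$ at dates $t_0+i$ and $t_0+i'$ both begin and end in that state, so by (2) they are equal. Hence $Z$ is unchanged by a rotation through $i'-i$ places. This makes $Z$ a proper power, a contradiction. ∎

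**Theorem 1:** Under Assumption 1, the dates split into at most $E=M^2(\kappa S)^{O(\log S)}$ eras. Within each era, every canonical plan goes around one simple cycle, apart from at most $3S^2$ periods at the ends of the part of the era that it covers. This applies to the lexicographically first optimal plan for every finite horizon, and for the infinite horizon when costs are summable. For a closed-form forecast, $E$ does not depend on the parameter values.

**Proof:** Lemma 3 counts the eras. If a plan covers fewer than $3L$ dates of an era, there is nothing to prove. Otherwise apply Lemma 4. The last two statements follow from Lemmas 1 and 2. ∎

For a single asset, the theorem says that one keeps buying the same challenger and holding it for the same life, except near boundedly many dates. The repeated scenario changes even less often. Call $\bar n$ or more consecutive circuits of one scenario from state 0 a *long run*.

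**Corollary 1:** In a single asset problem satisfying Assumption 1, the scenario changes at most $\kappa\binom N2$ times from one long run of a canonical plan to the next.

**Proof:** For scenarios $a\ne a'$, compare $n_{a'}$ circuits of $a$ with $n_a$ circuits of $a'$. These plans are parallel and have length at most $L$. The former comes first at the start of any long run of $a$, and the latter at the start of any long run of $a'$. Each change between $a$ and $a'$ thus uses one of the $\kappa$ reversals of this pair. ∎

We turn to solution horizons, which can fail to exist in very simple cases. Without discounting, let the only challenger cost 2 and last up to two periods, and let the defender serve one more period at cost 1. Keeping the defender is optimal exactly when $T$ is odd. For closed-form forecasts, such periodic behavior is the only way to fail.

**Theorem 2:** Let the forecast have closed form, and put $p=\operatorname{lcm}(1,\dots,S)$. For each residue $r$ modulo $p$ there is an infinite plan $x^r$ with the following property. For all sufficiently large $T\equiv r\pmod p$, the lexicographically first optimal $T$ horizon plan agrees with $x^r$ in its first $T-2S^2$ decisions. If costs are summable, each $x^r$ is infinite horizon optimal.

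**Proof:** Let the last era begin at $\alpha$, and let $T\ge\alpha+3L$. By Lemma 4, the plan in question has the form $PZ^jQ$, where $|P|=\alpha+L$, $Z$ is a simple cycle and $|Q|<L+S\le2L$. There are finitely many such triples $(P,Z,Q)$. For large $T$, whether a triple yields a plan of length $T$ depends only on $T$ modulo $p$. Fix $r$ and retain the triples that do.

When $T$ increases by $p$, the cost of the plan given by a triple increases by
$$C_{Z^{p/|Z|}Q}(T-|Q|)-C_Q(T-|Q|),$$
which is a closed-form function of $T$. Let $G(T)$ be the difference in cost between two triples. Then $G(T+p)-G(T)$ eventually has constant sign. So $G$ is eventually monotone along the residue class, and its own sign is eventually constant there.

The lexicographic order of the two plans also settles. If their infinite plans $PZZ\cdots$ differ, the order is decided at a fixed date. Otherwise it is decided by the last $2L$ decisions, which are the same for all large $T$ in the class. One triple therefore gives the first optimal plan for all large $T\equiv r$. Take $x^r=PZZ\cdots$ for this triple.

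If costs are summable, the cost of $x^r$ exceeds that of any infinite plan by at most $3\sum_{t\ge T-2L}\max_e|c_e(t)|$. This tends to zero. ∎

## 4. Exact Solution under Geometric Change

Let the forecast be geometric, with rational data of total binary length $B$. The last change of policy can occur exponentially late. For example, two loops with costs $\beta_1^{\,t}$ and $2\beta_2^{\,t}$, where $\beta_1>\beta_2$, trade places at date $\ln2/\ln(\beta_1/\beta_2)$. Truncation with a fixed error can also need exponentially many periods when a rate is close to one. Theorem 1 lets us cross a whole era in one step.

**Theorem 3:** Consider the infinite horizon problem for a geometric forecast with rational data.

(a) An optimal plan, listed as single decisions and cycles with repetition counts, can be found with $(KS)^{O(\log S)}B^{O(1)}$ exact arithmetic operations and comparisons.

(b) For $0<\epsilon<1$, a plan within $\epsilon$ of the optimal cost can be found with $(B+\log(1/\epsilon))^{O(\log S)}$ bit operations.

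**Proof:** (a) We first locate reversals. For parallel plans of length at most $L$, the difference $g=C_P-C_Q=\sum_ka_k\beta_k^{\,t}$ has rational coefficients of length $B^{O(1)}$. The ratio of two distinct rates differs from one by at least $2^{-O(B)}$. Hence there is a computable $H=2^{B^{O(1)}}$ beyond which the nonzero term of largest rate, if there is one, fixes the sign of $g$.

On the dates up to $H$ we find the intervals of constant sign recursively. The function $g(t+1)-\beta_Kg(t)$ has only $K-1$ terms. Where it has constant sign, $g(t)/\beta_K^{\,t}$ is monotone, and bisection finds where $g$ is negative, zero and positive. After neighbors of equal sign are merged, at most $2K-1$ intervals remain, by the proof of Lemma 2. Powers are evaluated by repeated squaring. All reversals of one pair are thus found with $B^{O(1)}$ operations. Following the proof of Lemma 3, we obtain the eras and their tables within the stated bound.

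Next we build an acyclic network. *Mark* each date within $2L$ of the start of some era. The nodes are a sink and the pairs $(t,u)$ with $t$ marked. Each decision from $u$ to $v$ gives an arc from $(t,u)$ to $(t+1,v)$ whenever both dates are marked.

We also add arcs that cross eras. For each finite era $[\alpha,\omega)$ of length at least $3L$, and each table entry $Z=\pi_\alpha(u,u,q)$ with $q\le S$, add the arc
$$(\alpha+L,u)\longrightarrow(\alpha+L+jq,u),\qquad j=\lfloor(\omega-\alpha-2L)/q\rfloor .$$
Its head is at a marked date. Its cost is $\sum_{i<j}C_Z(\alpha+L+iq)$, a sum of $K$ geometric series. In the last era, take $j=\infty$ and direct these arcs to the sink.

Every path from the initial node to the sink represents an infinite plan of the same cost. Conversely, the canonical optimal plan is such a path. Indeed, an era shorter than $3L$ is entirely marked. In a longer era, by Lemma 4 and (2), the plan follows one of the added arcs, and its other decisions join marked dates. A shortest path is therefore an optimal plan. The network has $O(ELM)$ arcs, which proves (a).

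(b) The numbers in (a) can be very long, so we first change the forecast slightly. For a positive integer $\mu$, replace $\beta_k^{\,t}$ by
$$\sum_{i<8\mu}\binom ti(\beta_k-1)^i\quad\text{if }t(1-\beta_k)<\mu,$$
and by zero otherwise. In the first case, Taylor's theorem bounds the error by $\mu^{8\mu}/(8\mu)!\le e^{-\mu}$. The errors in the second case sum to at most $e^{-\mu}/(1-\beta_k)$. The total over all dates is thus at most $(\mu+2)e^{-\mu}/(1-\beta_k)$. For a suitable $\mu=O(B+\log(1/\epsilon))$, no plan changes its cost by more than $\epsilon/2$.

In the new problem, each difference $C_P-C_Q$ for lengths at most $L$ is a polynomial of degree below $8\mu$ on each of at most $KL+1$ intervals. So Assumption 1 holds with $\kappa=8\mu(KL+1)$. Solve this problem exactly as in (a). Signs are located by taking successive differences of polynomials. The added arcs require only sums of polynomials over arithmetic progressions.

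All costs have a common denominator of length polynomial in $B+\mu$, and all dates and values that occur have polynomial length. Lemma 3 now gives the stated number of bit operations. ∎

For any fixed number of states, both bounds are polynomial, whatever the number and spacing of the rates. We next show that the exponent $\log S$ reflects the optimal plans themselves. We use a result of Carstensen [1983] and Mulmuley and Shah [2001]. A full proof is given by Gajjar and Radhakrishnan [2019, Theorem 1].

(F3) For every large $\nu$ there is an acyclic directed graph on $\nu$ vertices with arc lengths $a_e+b_e\lambda$, whose shortest source to sink distance has $\nu^{\Omega(\log\nu)}$ linear pieces as a function of $\lambda$. The coefficients are rationals of length $O(\log^3\nu)$.

**Theorem 4:** For infinitely many $S$ there is a geometric problem with two rates, $S$ states and $B=S^{O(1)}$ in which every optimal plan traverses $S^{\Omega(\log S)}$ different simple cycles.

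**Proof:** Take the graph in (F3), and discard the vertices on no source to sink path. Number the rest $0,\dots,\ell$ in topological order. Replace each arc from $i$ to $j$ by a chain of $j-i$ arcs with the same total length, and identify the sink with the source. After adding unreachable states with loops, we have $S=\nu^3$. A plan from the source is a sequence of *rounds* of $\ell$ periods. Each round is a simple cycle and can be chosen independently of the others.

Choose $\Lambda$ so that all breakpoints lie in $(1-\Lambda,\Lambda-1)$. For $0<\rho<1$ put $\lambda(t)=\Lambda(1-2\rho^t)$. An arc $e$ in position $i\in\{0,\dots,\ell-1\}$ of a round receives the cost
$$c_e(t)=2^{-(t-i)}\big[a_e+b_e\lambda(t-i)\big].$$
This forecast is geometric with rates $1/2$ and $\rho/2$. A round begun at date $t$ costs $2^{-t}$ times its length at parameter $\lambda(t)$. So every round of an optimal plan is a shortest path.

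From round to round the parameter rises from $-\Lambda$ toward $\Lambda$, in steps of at most $2\Lambda\ell(1-\rho)$. The breakpoints are rationals of length $\nu^{O(1)}$. We can therefore choose $\Lambda$ and $\rho$ of polynomial length so that the parameter enters the interior of every piece. Shortest paths in the interiors of different pieces are different. ∎

A plan of the form in Theorem 1 contains only $O(LE)$ different simple cycles as segments. Hence the order of the exponent in Theorem 1 cannot be reduced. The same holds for any algorithm that lists a plan as in Theorem 3(a).

## 5. Equivalent Annual Costs for a Single Asset

For a single asset the repeated scenario can be named explicitly. Let scenario $a$, installed at date $t$, cost $\sum_kc_{ak}\beta_k^{\,t}$. We annualize each cost category at its own rate.

**Definition:** The *rent* of scenario $a$ at date $\tau$ is
$$f_a(\tau)=\sum_{k=1}^Kc_{ak}\,\frac{1-\beta_k}{1-\beta_k^{\,n_a}}\,\beta_k^{\,\tau}.$$

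This is a user cost in the sense of Arrow [1964], and it is related to the corrected capital recovery factor of Yatsenko and Hritonenko [2015]. Summing geometric series gives
$$\sum_kc_{ak}\beta_k^{\,t}=\sum_{\tau=t}^{t+n_a-1}f_a(\tau).\tag{3}$$
Unlike the equivalent annual value of Bean, Lohmann and Smith [1994], the rent charged in a period does not depend on when the asset was installed.

The *leader* at a date is the scenario of least rent, with ties broken by number. A *reign* is a maximal interval with one leader. Let $R$ be the number of changes of leader. As in Lemma 2, the order of two rents reverses at most $K-1$ times, so $R\le(K-1)\binom N2$. If $K=2$, a displaced leader never returns, so $R\le N-1$.

Part (a) below adapts the residue argument familiar from stationary knapsack problems.

**Theorem 5:** Consider the infinite horizon single asset problem with a geometric forecast.

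(a) In some optimal plan, all but at most $\bar nR$ of the installed scenarios are leaders throughout their service.

(b) If $K=2$, the problem reduces to a shortest path problem with $O(N\bar n^2)$ nodes and $O(N^2\bar n^2)$ arcs, whatever the numerical data. For rational data it can be solved exactly with $B^{O(1)}$ arithmetic operations and comparisons.

**Proof:** (a) Take an optimal plan and a finite reign with leader $a$. The scenarios that serve wholly within the reign are consecutive. If there are any, let $t_0<\dots<t_s$ be the dates at which they begin and end. If $t_j\equiv t_i\pmod{n_a}$, then by (3) the scenarios between these dates can be replaced by copies of $a$ at no greater cost.

Start at $t_0$, and proceed by copies of $a$ to the last $t_j$ congruent to $t_0$. If $j<s$, retain the next scenario and repeat the procedure from $t_{j+1}$. No residue is used twice, so at most $n_a-1$ scenarios are retained.

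Do this in every finite reign. In the last reign, use only the leader from the first installation onward. At most one scenario straddles each change of leader. The number of exceptions is therefore at most $(\bar n-1)R+R$.

(b) Suppose that within a finite reign, two runs of the leader $a$ are separated by a block $W$ of other scenarios. Let $W$ last $w$ periods and start at date $t$. Its excess cost when started at date $y$ is
$$g(y)=C_W(y)-\sum_{i=0}^{w-1}f_a(y+i)=A_1\beta_1^{\,y}+A_2\beta_2^{\,y}$$
for constants $A_1,A_2$. By (3), $g(t)\ge0$. We may move $W$ in front of the first run, to a date $t^-$, or behind the second, to a date $t^+$. The cost of the plan changes by $g(t^\pm)-g(t)$.

Suppose both changes were positive. Then $g$, as a function of a real variable, would have a local minimum in $(t^-,t^+)$ with value at most $g(t)$. Since $g(t^+)>g(t)\ge0$ and $g(y)\to0$, it would also have a later local maximum. But $g'$ has at most one zero by (F1). So one of the moves preserves optimality, and it merges the two runs.

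Repeating this step leaves at most one run of the leader in each reign. A finite reign $[\alpha,\omega)$ wholly contains at most $\bar n-1$ other scenarios. The defender or a straddling scenario takes up at most $\bar n$ further periods at either end. Thus the run, if there is one, starts by $\alpha+\bar n^2$ and ends no earlier than $\omega-\bar n^2$. All other replacement dates in the reign are within $\bar n^2$ of $\alpha$ or $\omega$.

Take as nodes a source, a sink and all dates within $\bar n^2$ of the start of a reign. Arcs from the source give the options for the defender, including immediate replacement. Each scenario gives an arc wherever both of its end dates are nodes.

For each reign $[\alpha,\omega)$ and each $t\in[\alpha,\alpha+\bar n^2]$ with $t<\omega-\bar n^2$, add one more arc. It repeats the leader until the date first reaches or passes $\omega-\bar n^2$. In the last reign this arc goes to the sink.

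Every source to sink path is a plan, and the optimal plan constructed above is such a path. Since $R<N$, the network has the stated size. The reigns and arc costs are computed as in Theorem 3(a). ∎

## 6. Application in Vehicle Replacement

We apply the rents to the data for Executive 1 in Table 1 of Bean, Lohmann and Smith [1994]. Their after-tax cash flows are not all listed, so we solve a before-tax version. We read the five rows for each challenger as ages one to five. Purchases occur at the start of a year, and operating costs and salvage at the end. Fuel costs grow from their first-year values at exactly 7.13%, and the other costs of successive models grow at 4.17%. With interest at 9.8%, the rates are $\beta_1=1.0713/1.098$ and $\beta_2=1.0417/1.098$.

**TABLE 1: Rent Coefficients in Dollars**

| Challenger | $\beta_1^\tau$, any life | $\beta_2^\tau$, life 1 | life 2 | life 3 | life 4 | life 5 |
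|---|---|---|---|---|---|---|
| 1 | 1628 | 6127 | 4701 | 4015 | 3656 | 3418 |
| 2 | 1628 | 6564 | 5212 | 4334 | 3956 | 3770 |
| 3 | 1447 | 7723 | 5596 | 4526 | 4085 | 3827 |

There are two reigns. Challenger 1 with life five leads through date 29, and Challenger 3 with life five leads afterward. By (3), plans can be compared by their excess over the sum of the leaders' rents.

Keeping the defender for one or two years costs \$4,437 or \$8,903, including its forgone resale value. The leader's rents for those years total \$5,046 and \$9,877. The savings are \$609 and \$974.

After two years with the defender, five-year vehicles are installed at dates $2,7,12,\dots$. Only the one installed at date 27 straddles the change of leader. Its excess is about \$6 for Challenger 1 and \$9 for Challenger 3. Any scenario other than the two leaders, if installed by date 29, has excess at least $238\beta_2^{29}$, which is more than \$50.

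The optimal infinite horizon plan is therefore to keep the defender for two years, buy Challenger 1 six times, and buy Challenger 3 from date 32 onward. Each new vehicle is held for five years. There is no truncation error.

## 7. Summary

For deterministic finite-state problems with closed-form forecasts, like-for-like repetition remains optimal except near boundedly many dates. The bound does not depend on prices, rates of progress or the interest rate. Solution horizons exist along residue classes. Geometric forecasts with rational data admit exact solution with quasi-polynomially many arithmetic operations, and optimal plans can be quasi-polynomially long to list.

The results take the forecast as given for all time and do not address errors in it. Two questions remain open. One is whether polynomially many operations suffice for a single asset with three or more rates. The other is whether exact solution, rather than solution to a prescribed precision, is possible with quasi-polynomially many bit operations.

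## REFERENCES

Arrow, K. [1964], "Optimal Capital Policy, the Cost of Capital, and Myopic Decision Rules," **Annals of the Institute of Statistical Mathematics**, Vol. 16, pp. 21–30.

Bahmani, S., S. Paul, S. Schewe, S. Tasdighi Kalat and A. Trivedi [2026], "Social Welfare under Heterogeneous Time Preferences," arXiv:2605.12251.

Bean, J., J. Lohmann and R. Smith [1985], "A Dynamic Infinite Horizon Replacement Economy Decision Model," **The Engineering Economist**, Vol. 30, pp. 99–120.

Bean, J., J. Lohmann and R. Smith [1994], "Equipment Replacement under Technological Change," **Naval Research Logistics**, Vol. 41, pp. 117–128. Data are quoted from the manuscript of April 7, 1993.

Carstensen, P. [1983], "The Complexity of Some Problems in Parametric Linear and Combinatorial Programming," Ph.D. dissertation, University of Michigan.

Chatterjee, K., V. Forejt and D. Wojtczak [2013], "Multi-objective Discounted Reward Verification in Graphs and MDPs," **Proceedings of LPAR-19**, pp. 228–242.

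Cheevaprawatdomrong, T. and R. Smith [2003], "A Paradox in Equipment Replacement under Technological Improvement," **Operations Research Letters**, Vol. 31, pp. 77–82.

Feinberg, E. and A. Shwartz [1994], "Markov Decision Models with Weighted Discounted Criteria," **Mathematics of Operations Research**, Vol. 19, pp. 152–168.

Gajjar, K. and J. Radhakrishnan [2019], "Parametric Shortest Paths in Planar Graphs," **Proceedings of FOCS 2019**; arXiv:1811.05115.

Gilmore, P. and R. Gomory [1966], "The Theory and Computation of Knapsack Functions," **Operations Research**, Vol. 14, pp. 1045–1074.

Gusfield, D. [1980], "Sensitivity Analysis for Combinatorial Optimization," Ph.D. dissertation, University of California, Berkeley.

Morse, M. and G. Hedlund [1938], "Symbolic Dynamics," **American Journal of Mathematics**, Vol. 60, pp. 815–866.

Mulmuley, K. and P. Shah [2001], "A Lower Bound for the Shortest Path Problem," **Journal of Computer and System Sciences**, Vol. 63, pp. 253–267.

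Oakford, R., J. Lohmann and A. Salazar [1984], "A Dynamic Replacement Economy Decision Model," **IIE Transactions**, Vol. 16, pp. 65–72.

Regnier, E., G. Sharp and C. Tovey [2004], "Replacement under Ongoing Technological Progress," **IIE Transactions**, Vol. 36, pp. 497–508.

Ryan, S., J. Bean and R. Smith [1992], "A Tie-Breaking Rule for Discrete Infinite Horizon Optimization," **Operations Research**, Vol. 40, pp. S117–S126.

Schochetman, I. and R. Smith [2007], "Infinite Horizon Optimality Criteria for Equipment Replacement under Technological Change," **Operations Research Letters**, Vol. 35, pp. 485–492.

Sethi, S. and S. Chand [1979], "Planning Horizon Procedures for Machine Replacement Models," **Management Science**, Vol. 25, pp. 140–151.

Shapiro, J. and H. Wagner [1967], "A Finite Renewal Algorithm for the Knapsack and Turnpike Models," **Operations Research**, Vol. 15.

van den Dries, L. [1998], **Tame Topology and O-minimal Structures**, Cambridge University Press.

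Wilkie, A. [1996], "Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function," **Journal of the American Mathematical Society**, Vol. 9, pp. 1051–1094.

Yatsenko, Y. and N. Hritonenko [2015], "Algorithms for Asset Replacement under Limited Technological Forecast," **International Journal of Production Economics**, Vol. 160, pp. 26–33.
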